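# A Single-Potential Proof of the Regret Bound for Online Density Estimation of Nonstationary Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the regret bound of Gokcesu and Kozat for online density estimation with a drifting exponential family. The proof uses one nonnegative potential, which is a squared distance in the estimate and an affine function of the true parameter. The bound follows by adding up a single-round inequality, with no summation by parts and no formula for the mixture weights. The algorithm and the assumptions are unchanged, and the constant $2.5D$ improves to $2D$, which is tight. The saving also pays for an unknown time horizon. This yields $O((CT)^{1/2})$ regret at logarithmic cost per round, without restarts or prior knowledge of the source.**

***Index Terms*—Dynamic regret, exponential family, mixture-of-experts, online density estimation, potential function.**

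## I. Introduction

A density estimator that runs on a data stream has to follow statistics that change at an unknown speed. In this brief, we revisit the guarantee that Gokcesu and Kozat [1] proved for this task. In round $t$, the estimator announces a density $\hat f_t$ and then observes $x_t$. It competes with a member $f_{\alpha_t}$ of an exponential family, and its instantaneous and cumulative regrets are

$$r_t=\log\frac{f_{\alpha_t}(x_t)}{\hat f_t(x_t)},\qquad R_T=\sum_{t=1}^T r_t. \tag{1}$$

The observations and the feasible parameters $\alpha_t$ are arbitrary. The nonstationarity is measured by the Euclidean drift

$$C_\alpha=\sum_{t=2}^T\|\alpha_t-\alpha_{t-1}\|. \tag{2}$$

The main result of [1], its Theorem 2, concerns a mixture of $N$ gradient descent estimators with learning rates $\eta_1,\dots,\eta_N$. It states that

$$R_T\le\log N+\sqrt{DCGT}\,\min_i\left(\frac{\eta_*}{\eta_i}+\frac{\eta_i}{\eta_*}\right), \tag{3}$$

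where $C=2.5D+C_\alpha$ and $\eta_*=(DC/(GT))^{1/2}$. Here $D$ bounds the parameters and $G$ measures the size of the data, as defined in (5). With geometrically spaced rates, (3) gives $O((CT)^{1/2})$ regret for an unknown drift.

Drift bounds for gradient descent go back to Herbster and Warmuth [2] and Zinkevich [3]. The proofs in [1] and [4] expand the squared distance between the estimate and the competitor, and then sum the cross terms by parts. One can avoid this by following the squared distance round by round, as in [5, Th. 1]. However, each unit of drift then costs the diameter of the feasible set, which can be $2D$, whereas (3) requires $D$. The reduction in [6] recovers the square-root order from a separate switching-regret theorem. The mixability analysis in [7] gives a faster, dimension-dependent rate under smoothness. These last two works concern other algorithms and do not yield (3).

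The closest argument to ours is that of [2] (see also [8, Sec. 11.5]). It already observes that changes in the squared norm of the competitor telescope, so they need not be charged to the drift. We build this cancellation into the potential. Our contributions are the following.

1) We prove (3) from one single-round inequality. The argument is as direct as the one that loses a factor of two, and it loses nothing.
2) We obtain $2D$ in place of $2.5D$, and we show that the resulting bound is tight.
3) We use the spare $0.5D$ to remove $T$ and $G$ from the choice of rates, by means of the delayed starts of [9].

Section II proves the single-round inequality, and Section III deduces the theorem and its corollaries. Section IV compares the proof with earlier ones and shows tightness. Section V concludes.

## II. Basic Density Estimator

We use the model of [1]. With respect to a base measure $\nu$, let

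$$f_a(x)=e^{-\langle a,\mathcal T(x)\rangle-A(a)},\qquad A(a)=\log\int e^{-\langle a,\mathcal T(x)\rangle}\,d\nu(x), \tag{4}$$

where $a$ ranges over a compact convex set $S\subset\mathbb R^d$ that contains every $\alpha_t$. Let $\mu_a$ be the mean of $\mathcal T$ under $f_a$, and write $z_t=\mathcal T(x_t)$. Define

$$D=\max_{a\in S}\|a\|,\quad M=\sup_{a\in S}\|\mu_a\|,\quad \gamma_t=\|z_t\|+M,\quad G=\frac1{2T}\sum_{t=1}^T\gamma_t^2, \tag{5}$$

with $M$ finite. This $G$ equals the quantity $(\phi_2+2\phi_1M+M^2)/2$ of [1]. We write $P_S$ for the Euclidean projection onto $S$. It has the standard property $\|P_S(y)-u\|\le\|y-u\|$ for all $y\in\mathbb R^d$ and $u\in S$.

> **Algorithm 1** Basic Density Estimator [1]
>
> 1: Choose $\eta>0$ and $\hat\alpha_1\in S$.
>
> 2: In round $t$, announce $f_{\hat\alpha_t}$ and observe $x_t$.
>
> 3: Set $\hat\alpha_{t+1}=P_S\big(\hat\alpha_t-\eta(z_t-\mu_{\hat\alpha_t})\big)$.

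We measure the gap between an estimate $a$ and a competitor $u$ by

$$\Psi(a,u)=\frac{\|a-u\|^2+D^2-\|u\|^2}{2}=\frac{D^2+\|a\|^2}{2}-\langle a,u\rangle. \tag{6}$$

For $a,u\in S$, the first form shows that $\Psi\ge0$, and the second shows that $\Psi\le2D^2$.

*Theorem 1:* Let $a,u,u'\in S$ and $\eta>0$. For any $x$, put $g=\mathcal T(x)-\mu_a$ and $a'=P_S(a-\eta g)$. Then

$$\log\frac{f_u(x)}{f_a(x)}\le\langle g,a-u\rangle\le\frac{\Psi(a,u)-\Psi(a',u')+D\|u'-u\|}{\eta}+\frac\eta2\|g\|^2. \tag{7}$$

*Proof of Theorem 1:* By (4) and Jensen's inequality,

$$\log\frac{f_u(x)}{f_a(x)}=\langle a-u,\mathcal T(x)\rangle-\log\mathbf E_{f_a}e^{\langle a-u,\mathcal T\rangle}\le\langle g,a-u\rangle. \tag{8}$$

Next,

$$\begin{aligned}\Psi(a',u')-D\|u'-u\|&\le\Psi(a',u)\le\Psi(a-\eta g,u)\\&=\Psi(a,u)-\eta\langle g,a-u\rangle+\frac{\eta^2}{2}\|g\|^2.\end{aligned} \tag{9}$$

The first step uses the second form of (6) and $\|a'\|\le D$. The second step uses the first form and the projection property. Rearranging (9) gives the second inequality in (7). □

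*Remark 1:* The function $\Psi(a,\cdot)$ is the affine function that agrees with $\frac12\|a-u\|^2$ on the sphere $\|u\|=D$. Its slope is at most $D$, while the slope of $\frac12\|a-u\|^2$ can reach $2D$. The two functions differ by a term that does not involve $a$, so a gradient step changes them equally.

## III. Universal Density Estimator

The universal estimator is the Bayesian mixture [8], [10] of several copies of Algorithm 1, called experts.

> **Algorithm 2** Universal Density Estimator [1]
>
> 1: Start $N$ copies of Algorithm 1 with rates $\eta_i$, estimates $\hat\alpha_1^i\in S$, and weights $w_1^i=1/N$.
>
> 2: In round $t$, announce $\hat f_t=\sum_iw_t^if_{\hat\alpha_t^i}$ and observe $x_t$.
>
> 3: Set $w_{t+1}^i=w_t^if_{\hat\alpha_t^i}(x_t)/\hat f_t(x_t)$ and update every copy.

The weights stay positive and sum to one.

*Theorem 2:* For all observations and all $\alpha_1,\dots,\alpha_T\in S$, Algorithm 2 satisfies

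$$R_T\le\log N+\min_i\left(\frac{D(2D+C_\alpha)}{\eta_i}+\eta_iGT\right). \tag{10}$$

In particular, (3) holds.

*Proof of Theorem 2:* Fix $i$, set $\alpha_{T+1}=\alpha_T$, and let

$$\Phi_t=\log\frac1{w_t^i}+\frac{\Psi(\hat\alpha_t^i,\alpha_t)}{\eta_i}.$$

The weight update says that $r_t=\log(w_{t+1}^i/w_t^i)+\log\big(f_{\alpha_t}(x_t)/f_{\hat\alpha_t^i}(x_t)\big)$. We apply (7) to the last term, with $\|g\|\le\gamma_t$, and get

$$r_t\le\Phi_t-\Phi_{t+1}+\frac{D\|\alpha_{t+1}-\alpha_t\|}{\eta_i}+\frac{\eta_i\gamma_t^2}{2}. \tag{11}$$

Since $\Phi_1\le\log N+2D^2/\eta_i$ and $\Phi_{T+1}\ge0$, summing over $t$ gives (10). Finally, $2D+C_\alpha\le C$ and $DC/\eta_i+\eta_iGT=\sqrt{DCGT}\,(\eta_*/\eta_i+\eta_i/\eta_*)$, which gives (3). □

The proof of the main theorem is now complete. The case $N=1$ also gives Theorem 1 of [1]. We next recover Corollary 1 of [1], reading its $\eta''$ as the largest rate in use.

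*Corollary 1:* Let $\eta_i=2^{i-1}\eta'$ for $i\le N$, and let $\eta''=\eta_N$. Then $R_T\le\log N+\kappa\sqrt{DCGT}$, where

1) $\kappa=3/\sqrt2$ if $\eta'\le\eta_*\le\eta''$;
2) $\kappa=1+\eta_*/\eta''$ if $\eta_*\ge\eta''$;
3) $\kappa=1+\eta'/\eta_*$ if $\eta_*\le\eta'$.

*Proof of Corollary 1:* In case 1, some ratio $q=\eta_i/\eta_*$ lies in $[1/\sqrt2,\sqrt2]$, where $q+1/q\le3/\sqrt2$. In cases 2 and 3, take $i=N$ and $i=1$ in (3), respectively. □

To guarantee case 1, one must choose $\eta'$ using $T$ and $G$. In [1], the horizon is handled by running in epochs, and an unknown $G$ leads to $\kappa=1+\sqrt G$. Both can be avoided with the infinite grid, the prior, and the delayed starts that Mhammedi, Koolen, and van Erven used for MetaGrad [9]. For general convex losses, an anytime and Lipschitz-adaptive dynamic regret bound is given in [11].

Assume $D,M>0$. These constants belong to the model and do not depend on the source. We run Algorithm 2 with a common initial estimate and

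$$\eta_i=2^{2-i}\frac DM,\qquad w_1^i=\frac1{i(i+1)},\qquad i=1,2,\dots$$

Let $\Gamma_t=\gamma_1+\dots+\gamma_t$. In round $t$, expert $i$ leaves its estimate unchanged if $\eta_i\Gamma_t\le D/4$. Its weight is updated as usual.

The experts that take a gradient step in round $t$ are exactly those with

$$i\le N_t\triangleq\lceil\log_2(8\Gamma_t/M)\rceil.$$

All other experts have announced identical densities so far. Their weights are therefore $\lambda/(i(i+1))$ for a common $\lambda$, and they can be stored as one expert of weight $\lambda/(N_t+1)$. By the Cauchy–Schwarz inequality, $\Gamma_T\le T\sqrt{2G}$. Hence, each of the first $T$ rounds involves $O(\log(2T\sqrt G/M))$ stored experts.

*Corollary 2:* For every $T$, all observations, and all $\alpha_1,\dots,\alpha_T\in S$, this estimator satisfies

$$R_T\le2\log(N_T+1)+\frac3{\sqrt2}\sqrt{DCGT}. \tag{12}$$

*Proof of Corollary 2:* Since $C\le2.5DT$ and $G\ge M^2/2$, we have $\eta_*\le\sqrt5D/M<\sqrt2\,\eta_1$. Thus, some $i$ has $\eta_i/\eta_*\in[1/\sqrt2,\sqrt2]$. Since $\Gamma_T\ge\sqrt{2GT}$, this $i$ satisfies $\eta_i\Gamma_T\ge\sqrt{DC}>D/4$, so $i\le N_T$.

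Expert $i$ waits during rounds $1,\dots,s$ for some $0\le s<T$. In these rounds, the weight update and (8) give $r_t\le\log(w_{t+1}^i/w_t^i)+2D\gamma_t$, and the waiting rule gives $2D\Gamma_s\le0.5D^2/\eta_i$. In all later rounds, (11) holds. Summing over both ranges yields

$$R_T\le\log\frac1{w_1^i}+\frac{0.5D^2}{\eta_i}+\frac{D(2D+C_\alpha)}{\eta_i}+\eta_iGT=\log\big(i(i+1)\big)+\frac{DC}{\eta_i}+\eta_iGT.$$

The choice of $i$ now gives (12). □

## IV. Comparisons

### A. Earlier Proofs

The table lists the steps that have been removed. The projection property is common to both proofs.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Linearize the loss | Differentiate $A$ under the integral and invoke its convexity | Jensen's inequality in (8) |
| Account for the drift | Expand the distances, sum by parts, and estimate four boundary terms | First inequality in (9) |
| Account for the mixture | Solve the weight recursion, telescope a product of sums, and keep the largest term | The weight update itself |

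The first and third shortcuts are standard, as is the use of potentials to analyze gradient methods [8], [12]. The step that also simplifies the other known arguments is the second. Compared with [4], there is no summation by parts. Compared with [2], there is no second series of squared norms to carry along and estimate. Compared with [5], the drift has the coefficient that (3) requires.

The function $\Psi$ is implicit in the cancellations of [1], [2], and [4], and those proofs are already elementary. Our contribution is to isolate it and to center it so that $0\le\Psi\le2D^2$. The descent, the drift, and the mixture then fit into the single inequality (11).

### B. Synthetic Sequence

An alternating Gaussian example shows that (10) is tight. Let $\nu$ be the standard normal law, $\mathcal T(x)=-x$, and $S=[-1,1]$. Then $f_a(x)=e^{ax-a^2/2}$ and $D=M=1$, and Algorithm 1 maps $a$ to $P_S(a+\eta(x-a))$.

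Take $k$ blocks of $n$ rounds, with $\alpha_t=1$ in odd blocks and $\alpha_t=-1$ in even blocks. Fix $B>1$, and set

$$x_t=B\alpha_t,\quad N=1,\quad\hat\alpha_1=-1,\quad\eta=\frac2{n(B-1)},\quad\rho=\frac{B+1}{B-1}.$$

In the first block, every step before projection lies between $2/n$ and $\eta(B+1)$. The estimate therefore increases from $-1$ to $\hat\alpha_{n+1}=1$. In this block,

$$r_t=(1-\hat\alpha_t)\left(B-\frac{1+\hat\alpha_t}2\right)\ge(B-1)(1-\hat\alpha_t),$$

and so

$$\sum_{t=1}^nr_t\ge\frac1{\eta\rho}\sum_{t=1}^n(1-\hat\alpha_t)(\hat\alpha_{t+1}-\hat\alpha_t)\ge\frac1{\eta\rho}\int_{-1}^1(1-a)\,da=\frac2{\eta\rho}.$$

By symmetry, every block contributes the same regret, so $R_T\ge2k/(\eta\rho)$. Since $C_\alpha=2(k-1)$ and $G=(B+1)^2/2$, the right-hand side of (10) equals $(2k/\eta)(1+\rho^2/n)$. The ratio of the two bounds tends to one as $B,n\to\infty$. Taking $k=1$ shows that the term $2D$ in (10) cannot be reduced. Taking $k$ large shows the same for the coefficient of $C_\alpha$.

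## V. Conclusion

We have proved the main theorem of [1], for the same algorithm and for every observation sequence, by summing one inequality. The key step is to replace the squared distance by a potential that is affine in the competing parameter. The resulting bound is tight for this algorithm. The improvement in its constant covers the cost of starting slow experts late, which gives square-root regret without knowledge of the horizon, the drift, or the size of the data.
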